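# The Welfare Multiplier of Self-Exciting Disasters in Controlled Growth-Pollution Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask by what factor self-excitation can multiply the optimal welfare loss in a growth model with pollution-dependent disasters. Losses are measured from the clean, disaster-free AK economy. We assume relative risk aversion in $(0,1)$, monotone coefficients and free disposal of capital. The Hawkes process starts unexcited and has an arbitrary nonnegative kernel with finite branching ratio $m$. When severity is a given function of the mark, the worst-case factor equals the optimal loss from one isolated cluster divided by the loss from one isolated disaster. It is finite for every $m$. When the worst case is also taken over severities that increase with pollution, the factor is finite if and only if $m<1$, and it then lies between $1/(1-m)$ and $1+1/(1-m)$. When severity may increase with capital, the worst-case factor is infinite for every $m>0$.

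## 1 Introduction

In growth models with environmental risk, production creates pollution, pollution makes disasters more frequent or more severe, and disasters destroy productive capital [4, 13]. Sakhanda and Ricalde-Guerrero [14] added a second feedback by letting each disaster raise the intensity of later ones. They work under subcriticality and show that scaling the excitation by a small parameter $\eta$ brings the value function within $O(\eta)$ of the Poisson value. Their argument assumes an explicit solution of the Poisson Hamilton-Jacobi-Bellman (HJB) equation and moment bounds that are uniform over controls.

We consider excitation that need not be small. For a constant baseline, a branching ratio $m<1$ multiplies the long-run number of disasters by $1/(1-m)$. By what factor can it multiply the *welfare loss*, and is subcriticality the condition that keeps this factor finite? Counting disasters does not settle the question. The planner controls the baseline through pollution, and an aftershock may strike a much more vulnerable economy than its parent did.

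Other approximation results for Hawkes control bound absolute errors. Khabou and Talbi [8] do so on a finite horizon in terms of the $L^1$ distance between subcritical kernels, with constants that depend on the coefficients; see also [3]. Li, Wang and Xi [10] establish dynamic programming for bounded costs without subcriticality. In economics, Barro [2] computed the welfare cost of disasters that arrive at a constant rate, and particular self-exciting models are analysed in [1, 12]. The closest precedent for our method is the observation of Martin and Pindyck [11] that the costs of independent Poisson catastrophes do not simply add. We know of no earlier comparison of Hawkes and Poisson losses that is uniform over hazard functions and pollution dynamics.

Our setting has risk aversion below one, monotone coefficients, free disposal and controls in the weak formulation. In this setting we obtain three results.

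1. For a fixed mark-dependent severity, we find the exact worst-case multiplier. Its supremum over all such severities is $1/(1-m_\psi)^+$, where $m_\psi$ is a discounted branching ratio.
2. Over pollution-dependent severities, subcriticality is necessary and sufficient for a finite multiplier. We determine this multiplier up to an additive $1$. We determine it exactly when capital does not feed back into the coefficients and pollution has no direct disutility. Over capital-dependent severities, no positive branching ratio gives a finite multiplier.
3. We prove the $O(\eta)$ approximation with an explicit constant, provided that the Poisson value is finite and the hazard is at most a constant times one plus the disutility of pollution. No HJB solution, uniform moment bound or subcriticality is needed.

Section 2 describes the economy, and Section 3 collects the tools. Section 4 states the assumptions and the main theorem, which is proved in Section 5.

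## 2 Modelling framework

Let $K$ denote capital and $P$ pollution, with initial values $k,p>0$. The planner consumes at rate $c_tK_t$, chooses an abatement share $\theta_t\in[0,\bar\theta]$, where $0<\bar\theta\le1$, and may scrap capital through a nondecreasing process $S$. Disasters form a marked point process $N$. The dynamics are

$$
K_t=k\exp\Big(\int_0^t\big(g(K_u,P_u,\theta_u)-c_u\big)du-S_t\Big)\prod_{(u,\zeta)\in N,\;u\le t}\omega(K_{u-},P_u,\zeta),\tag{2.1}
$$

$$
dP_t=b^{\rm pol}(K_t,P_t,\theta_t)\,dt+\sigma P_t\,dW_t.\tag{2.2}
$$

Here $\omega$ is the fraction of capital that survives a disaster. The compensator of $N$ is $\lambda_t\,dt\,\nu(d\zeta)$, where

$$
\lambda_t=\mu(P_t)+y(t)+\sum_{(u,\zeta)\in N,\;u<t}h(t-u,\zeta).\tag{2.3}
$$

The deterministic function $y$ is the initial excitation. The *Poisson model* is the case $h=0$, $y=0$. For $S=0$, $h(t,\zeta)=a(\zeta)e^{-bt}$ and $y(t)=y(0)e^{-bt}$, these are the dynamics of [14] with capital drift $K(g-c)$.

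Fix $\varepsilon\in(0,1)$ and put $q=1-\varepsilon$. The planner maximizes

$$
J=\mathbb E\int_0^\infty e^{-\rho t}\Big(\frac{(c_tK_t)^q}{q}-D(P_t)\Big)dt.\tag{2.4}
$$

The basic example, cf. [4, 13], is the *linear technology*

$$
g=A(1-\theta),\qquad b^{\rm pol}=e_0+\phi(\bar\theta-\theta)k-\alpha p,\qquad e_0,\phi,\alpha\ge0.\tag{2.5}
$$

Our benchmark is the economy with $g=A$, $D=0$ and no disasters. Its optimal consumption rate and value are

$$
\psi=\frac{\rho-qA}{\varepsilon},\qquad V_0(k)=\psi^{-\varepsilon}\,\frac{k^q}{q},
$$

as will follow from (5.1). We assume $qA<\rho<A$, so that $0<\psi<A$. Thus the benchmark has finite value and grows.

## 3 Preliminaries

### 3.1 Notation and the pathwise loss

The mark space $\mathcal Z$ is standard Borel and $\nu$ is a probability measure on it. We read $1/(1-x)^+$ as $\infty$ when $x\ge1$.

A *pair* $(c,Q)$ consists of a locally integrable function $c\ge0$ and a nonincreasing right-continuous function $Q:[0,\infty)\to[0,1]$, with $Q_{0-}=1$. For a pair, define

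$$
B_t=\exp\Big(-\int_0^t(\varepsilon\psi+qc_u)\,du\Big),\qquad 
\ell(c,Q)=1-\int_0^\infty\psi^\varepsilon c_t^qB_tQ_t\,dt.\tag{3.1}
$$

The loss $\ell$ is affine and nonincreasing in $Q$. Put $I(x)=\varepsilon\psi+qx-\psi^\varepsilon x^q$. This function is convex and nonnegative, vanishes only at $\psi$, and satisfies $I(x)\sim qx$ as $x\to\infty$. Since $B_\infty=0$, integration by parts gives

$$
\ell(c,Q)=\int_0^\infty I(c_t)B_tQ_t\,dt+\int_{[0,\infty)}B_t\,(-dQ_t).\tag{3.2}
$$

In particular, $0\le\ell\le1$.

### 3.2 Hawkes processes and their branching ratios

Let $h\ge0$ be measurable, and set

$$
\bar h(t)=\int h(t,\zeta)\,\nu(d\zeta),\qquad m=\int_0^\infty\bar h(t)\,dt,\qquad m_\psi=\int_0^\infty e^{-\psi t}\bar h(t)\,dt.
$$

We assume only that $m<\infty$. The resolvent $R=\sum_{n\ge1}\bar h^{*n}$ is locally integrable, because $\int e^{-rt}\bar h(t)\,dt<1$ for large $r$. Moreover,

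$$
1+\int_0^\infty R(t)\,dt=\frac1{(1-m)^+},\qquad 1+\int_0^\infty e^{-\psi t}R(t)\,dt=\frac1{(1-m_\psi)^+}.\tag{3.3}
$$

Let $M$ be a Poisson random measure with intensity $dt\,\nu(d\zeta)\,dr$, where we call $r>0$ the height. For a predictable, locally integrable process $v\ge0$, the *thinning of $M$ with baseline $v$* is the unique locally finite solution of

$$
N(dt,d\zeta)=M\big(dt,d\zeta,(0,\lambda_t]\big),\qquad \lambda_t=v_t+\sum_{(u,\zeta)\in N,\;u<t}h(t-u,\zeta).\tag{3.4}
$$

We use two standard facts about this construction; see [5, 6].

**(H1)** Both $N$ and $\lambda$ increase when $v$ increases or atoms are added to $M$. If $v$ is measurable with respect to a $\sigma$-field $\mathcal H$ independent of $M$, then $\mathbb E[\lambda_t\mid\mathcal H]=v_t+(R*v)_t$ for almost every $t$.

**(H2)** On an extension of the stochastic basis, any locally finite marked point process with compensator $\lambda_t\,dt\,\nu(d\zeta)$ has the form $M(dt,d\zeta,(0,\lambda_t])$.

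For (H2), give each point a uniform height below $\lambda_t$ and fill the region above $\lambda_t$ with an independent Poisson measure. The result has compensator $dt\,\nu(d\zeta)\,dr$, and is therefore Poisson [7, Theorem II.4.8].

## 4 Controlled model and main results

The data $A,\rho,\varepsilon,\nu,h$ are fixed, and $y\ge0$ is integrable. An *economy* is a choice of the remaining coefficients subject to the following conditions.

**Assumptions 4.1.**

1. **Technology.** The functions $g$ and $b^{\rm pol}$ are continuous on $[0,\infty)^2\times[0,\bar\theta]$ and locally Lipschitz in $(k,p)$, uniformly in $\theta$. The function $g$ is at most $A$ and is nonincreasing in $k$ and $p$. The function $b^{\rm pol}$ is nondecreasing in $k$, nonnegative at $p=0$, and at most $C(1+k+p)$. Finally, $\sigma\ge0$.
2. **Hazard and disutility.** The functions $\mu$ and $D$ are nonnegative, continuous and nondecreasing.
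3. **Severity.** The map $\omega$ is measurable, takes values in $(0,1]$, and is nonincreasing in $k$ and $p$. The mean severity
$$
\delta(k,p)=\int\big(1-\omega(k,p,\zeta)^q\big)\,\nu(d\zeta)
$$
is not identically zero.

**Definition 4.2 (Controlled systems).** A *Hawkes system* consists of:

- a filtered probability space satisfying the usual conditions, with a Brownian motion $W$ and an independent Poisson measure $M$ for that filtration;
- predictable controls $c\ge0$ and $\theta\in[0,\bar\theta]$, with $c$ locally integrable;
- an adapted nondecreasing càdlàg process $S\ge0$;
- adapted processes $(K,P,N)$ satisfying (2.1) and (2.2), where $N$ is the thinning of $M$ with baseline $\mu(P)+y$.

A *Poisson system* is defined in the same way with $h=0$ and $y=0$.

By (H2), to construct a Hawkes system it is enough to produce $N$ with the intensity (2.3). Unlike [14], we let the stochastic basis vary and impose no square integrability on the controls.

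Let $V_H$ and $V_P$ be the suprema of $J$ over Hawkes and Poisson systems, and define the losses

$$
L_H=V_0(k)-V_H(k,p),\qquad L_P=V_0(k)-V_P(k,p).
$$

The *welfare multiplier* of a class $\mathcal C$ of economies is

$$
\kappa(\mathcal C)=\sup\frac{L_H}{L_P}.
$$

Here $y=0$, and the supremum is over economies in $\mathcal C$ and initial states with $0<L_P<\infty$.

One auxiliary problem is needed when $\omega=\omega(\zeta)$. Take a mark $\zeta_*\sim\nu$ and an independent Poisson measure $M$. Let $N^*$ be the thinning of $M$ with baseline $h(\cdot,\zeta_*)$. Thus $N^*$ consists of the descendants of one disaster at time zero. Put

$$
Z^*_t=\prod_{(u,\zeta)\in N^*,\;u\le t}\omega(\zeta)^q,\qquad Q^*=\omega(\zeta_*)^qZ^*,\qquad \ell_*=\inf_c\mathbb E\,\ell(c,Q^*).\tag{4.1}
$$

The infimum is over locally integrable rates that are predictable functionals of $(\zeta_*,M)$, with $\zeta_*$ known at time zero. The number $\ell_*$ is the optimal relative loss from one isolated cluster, and $\delta$ is the relative loss from one isolated disaster. Neither involves pollution, abatement or $\mu$.

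**Theorem 4.3.** *Under Assumptions 4.1, we have $L_P\le L_H$, and the following statements hold.*

1. ***Fixed severity.*** *For the class of economies with a given survival map $\omega(\zeta)$,*
$$
\kappa=\frac{\ell_*}{\delta}\le\min\Big\{\frac1\delta,\ \frac1{(1-m_\omega)^+}\Big\},\qquad m_\omega=\int_0^\infty\!\!\int e^{-\psi t}\omega(\zeta)^qh(t,\zeta)\,\nu(d\zeta)\,dt.
$$

2. ***Mark-dependent severity.*** *For the class of economies in which $\omega$ depends only on $\zeta$,*
$$
\kappa=\frac1{(1-m_\psi)^+}.
$$

3. ***Pollution-dependent severity.*** *For the class of economies in which $\omega$ depends only on $(p,\zeta)$,*
$$
\frac1{(1-m)^+}\le\kappa\le1+\frac1{(1-m)^+}.
$$
*For the subclass in which $D=0$ and $g,b^{\rm pol}$ do not depend on $k$, we have $\kappa=1/(1-m)^+$.*

4. ***Capital-dependent severity.*** *For the class of economies in which $\omega$ depends only on $k$, we have $\kappa=\infty$ whenever $m>0$.*

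5. ***Poisson approximation.*** *Fix an economy and an initial state with $L_P<\infty$ and $\mu\le C_\mu(1+D)$. Choose $(k_1,p_1)$ with $\delta_1=\delta(k_1,p_1)>0$. Then, for every $h$ and $y$,*
$$
0\le V_P-V_H\le V_0(k)\int_0^\infty e^{-\psi t}y(t)\,dt+C_*\,m_\psi,
$$
*where*
$$
C_*=\frac{\mu(p_1)V_0(k)}{\varepsilon\psi}+\frac{C_\mu V_0(k_1)}{\rho}+\max\{C_\mu V_0(k_1),\,\delta_1^{-1}\}\,L_P.
$$

*The lower bounds on $\kappa$ in parts 1–4 already hold within the linear technologies (2.5) with $D=0$.*

We do not determine the exact position of $\kappa$ within the interval in part 3.

**Remark 4.4 (Free disposal).** For the technology (2.5) with $\omega$ independent of $k$, forbidding scrapping changes neither value function. Given a system, let $K'_0=k$ and
$$
dK'_t=\big[A(1-\bar\theta)K'_t+A(\bar\theta-\theta_t)K_t-c_tK_t\big]dt-K'_{t-}\int\big(1-\omega(P_t,\zeta)\big)N(dt,d\zeta).
$$
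The process $K$ solves the same linear equation with an additional nonincreasing term, so $K'\ge K$. The controls $c'=cK_-/K'_-$ and $\theta'=\bar\theta-(\bar\theta-\theta)K_-/K'_-$ give the same consumption, pollution and disasters with $S=0$.

**Remark 4.5 (Willingness to pay).** If $D=0$, the fraction of capital that the planner would give up to obtain the benchmark is $1-(1-L/V_0)^{1/q}$. This function of $L$ is increasing and concave, and vanishes at zero with positive finite slope. Since $L_P\to0$ in our extremal examples, parts 1–4 also hold for this measure of cost.

## 5 Hawkes-Poisson comparison

We first prove two deterministic inequalities. We then show how to turn a Poisson policy into a Hawkes policy without raising pollution. Together, these tools give the upper bounds. The lower bounds come from economies with rare or weak disasters.

### 5.1 Pathwise inequalities

For a controlled system, define $Q$ by $K_t^q=k^q\exp\big(q\int_0^t(A-c_u)du\big)Q_t$. By (2.1), $(c,Q)$ is a pair, and $e^{-\rho t}V_0(K_t)=V_0(k)B_tQ_t$. Hence

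$$
V_0(k)-J=V_0(k)\,\mathbb E\,\ell(c,Q)+\mathbb E\int_0^\infty e^{-\rho t}D(P_t)\,dt.\tag{5.1}
$$

At a disaster, $Q$ falls by at least $Q_{t-}(1-\omega^q)$. Therefore (3.2) and the compensation formula give

$$
\mathbb E\,\ell(c,Q)\ge\mathbb E\int_0^\infty B_tQ_t\,\delta(K_t,P_t)\,\lambda_t\,dt.\tag{5.2}
$$

The first lemma shows that losses are subadditive if the planner uses the largest of the consumption rates that the separate risks call for.

**Lemma 5.1 (Subadditivity).** *Let $(c,Q)$ be a pair.*

*(a) If $(c,Z)$ is also a pair, then $\ell(c,QZ)\le\ell(c,Q)+\int B_tQ_t\,(-dZ_t)$.*

*(b) Let $(c^i,Z^i)$ be pairs, and let $(\tau_i)$ be a locally finite family of times. Put*
$$
\tilde c_t=c_t\vee\max_{\tau_i<t}c^i_{t-\tau_i},\qquad \tilde Q_t=Q_t\prod_{\tau_i\le t}Z^i_{t-\tau_i}.
$$
*Then*
$$
\ell(\tilde c,\tilde Q)\le\ell(c,Q)+\sum_iB_{\tau_i}Q_{\tau_i}\,\ell(c^i,Z^i).
$$

*Proof.* The product rule gives $-d(QZ)=Z_-(-dQ)+Q(-dZ)$. Together with (3.2), this proves (a).

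For (b), we have $\tilde B\le B$ and $\tilde Q\le Q$. For $t\ge\tau_i$, we also have
$$
\tilde B_t\le B_{\tau_i}B^i_{t-\tau_i},\qquad \tilde Q_t\le Q_{\tau_i}Z^i_{t-\tau_i}.
$$
Since $\tilde c_t$ equals one of the rates in its definition and $I\ge0$,
$$
I(\tilde c_t)\tilde B_t\tilde Q_t\le I(c_t)B_tQ_t+\sum_{\tau_i<t}B_{\tau_i}Q_{\tau_i}\,\big(I(c^i)B^iZ^i\big)_{t-\tau_i}.
$$
The product rule also gives $-d\tilde Q_t\le-dQ_t+\sum_iQ_{\tau_i}(-dZ^i_{t-\tau_i})$. Substituting these bounds in (3.2) proves (b). ∎

The second lemma shows that delaying disasters cannot increase their weighted severity when frequency and severity increase with the same variable. It is a weighted form of the rearrangement inequality behind the Zames-Falb criterion [15].

**Lemma 5.2 (Delay inequality).** *Let $w\ge0$ be nonincreasing, let $F,G\ge0$ be nondecreasing, and let $x$ be a measurable real path. If $m<1$, then*
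$$
\int_0^\infty w_tF(x_t)\,\big(R*G(x)\big)_t\,dt\le\frac m{1-m}\int_0^\infty w_tF(x_t)G(x_t)\,dt.
$$

*Proof.* By (3.3), it suffices to show that, for every $u\ge0$,
$$
\int_u^\infty w_tF(x_t)G(x_{t-u})\,dt\le\int_0^\infty w_tF(x_t)G(x_t)\,dt.
$$
By the layer-cake formula, we may assume that $F$ and $G$ are indicators of upper half-lines. The left side is then at most $\int w_tF(x_t)\,dt$. It is also at most $\int w_{t+u}G(x_t)\,dt\le\int w_tG(x_t)\,dt$. The half-lines are nested, so $FG$ equals $F$ or $G$. ∎

### 5.2 Transfer of policies

In a Hawkes system, count as disasters only the atoms of height at most $\mu(P_t)$, and record the damage from the others as scrapping. This gives a Poisson system with the same $K$, $P$ and $J$. Hence $L_P\le L_H$.

In the other direction, the Hawkes planner simulates a Poisson economy and keeps capital below the simulated level. We give the objects of the Poisson system a superscript $P$.

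**Lemma 5.3 (Domination).** *Consider a Poisson system with abatement $\theta$, a predictable locally integrable rate $c\ge c^P$, and an adapted locally finite marked point process $\bar N$. Set*
$$
K_t=K^P_t\exp\Big(-\int_0^t(c_u-c_u^P)\,du\Big)\prod_{(u,\zeta)\in\bar N,\;u\le t}\omega(K^P_{u-},P^P_u,\zeta),\tag{5.3}
$$
*and let $P$ solve (2.2) with this $K$ and $\theta$. Then $P\le P^P$. If $N\le N^P+\bar N$ has compensator $\lambda_t\,dt\,\nu(d\zeta)$, with $\lambda$ as in (2.3), then $(K,P,N,c,\theta)$ is a Hawkes system for a suitable $S$.*

*Proof.* Dividing by $\exp(\sigma W_t-\sigma^2t/2)$ turns (2.2) into a scalar ordinary differential equation. By Assumptions 4.1, it has a unique global positive solution. Since $K\le K^P$ and $b^{\rm pol}$ is nondecreasing in $k$, scalar comparison gives $P\le P^P$.

Equation (2.1) holds with
$$
\begin{aligned}
S_t={}&S^P_t+\int_0^t\big(g(K_u,P_u,\theta_u)-g(K^P_u,P^P_u,\theta_u)\big)du\\
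&+\sum_{N,\;u\le t}\log\frac{\omega(K_{u-},P_u,\zeta)}{\omega(K^P_{u-},P^P_u,\zeta)}+\sum_{N^P+\bar N-N,\;u\le t}\log\frac1{\omega(K^P_{u-},P^P_u,\zeta)}.
\end{aligned}
$$
Each of the four terms is nonnegative and nondecreasing. ∎

Our first choice of $\bar N$ follows the cluster representation of Hawkes and Oakes [6]. Let $(\tau_i,\zeta_i)_{i\ge1}$ be the points of $N^P$, and put $\tau_0=0$. On a product extension, take independent Poisson measures $(M^i)_{i\ge0}$ and uniform variables $(U_i)_{i\ge1}$. Reveal $U_i$ at time $\tau_i$, and reveal $M^i$ on $(0,t]$ at time $\tau_i+t$. Let $N^i$ be the thinning of $M^i$ with baseline $h(\cdot,\zeta_i)$ for $i\ge1$, and with baseline $y$ for $i=0$.

**Lemma 5.4 (Attaching clusters).** *Let $\bar N$ be the sum of the processes $N^i$, each shifted by $\tau_i$. For every predictable locally integrable $c\ge c^P$, the processes $(K,P)$ of Lemma 5.3 are the state of a Hawkes system with consumption rate $c$.*

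*Proof.* By independence, $W$ remains a Brownian motion in the enlarged filtration. The points $(\tau_i,\zeta_i,U_i)$ have compensator $\mu(P^P_t)\,dt\,\nu(d\zeta)\,du$. The shifted measure $M^i$ has compensator $\mathbf 1_{\{t>\tau_i\}}\,dt\,\nu(d\zeta)\,dr$. Almost surely, no two disasters share a time.

Retain the index $i\ge1$ if $U_i\mu(P^P_{\tau_i})\le\mu(P_{\tau_i})$. This rule is not circular, since $K$ and $P$ were defined using all the clusters. Let $N$ consist of the retained points, their clusters, and $N^0$.

Since $\mu(P)\le\mu(P^P)$, the retained points have intensity $\mu(P_t)$. Each included cluster has intensity equal to its baseline plus the excitation from its own earlier points. These intensities sum to (2.3), so Lemma 5.3 applies. ∎

By (5.1), to prove $L_H\le\kappa L_P$ for some $\kappa\ge1$, it is now enough to turn each Poisson system into a Hawkes system with

$$
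P\le P^P,\qquad \mathbb E\,\ell(c,Q)\le\kappa\,\mathbb E\,\ell(c^P,Q^P).\tag{5.4}
$$

### 5.3 The exact multiplier for a fixed severity

Subadditivity suggests that clusters cost most when they do not overlap. The next proof confirms this, and shows that rare disasters give the extremal case.

*Proof of Theorem 4.3, part 1.* Write $s(\zeta)=\omega(\zeta)^q$. There are four steps.

**1.** *Upper bound.* Fix a rule $c^*$ in (4.1), with expected loss $\ell'$. Let $\Gamma(\zeta)$ be the mean of $\ell(c^*,Z^*)$ given $\zeta_*=\zeta$. By (3.1), $\ell(c^*,sZ^*)=1-s+s\,\ell(c^*,Z^*)$. Therefore
$$
\ell'=\delta+\int s(\zeta)\Gamma(\zeta)\,\nu(d\zeta).
$$

Given a Poisson system, let $(c^i,Z^i)$ be the functionals $(c^*,Z^*)$ evaluated at $(\zeta_i,M^i)$, for $i\ge1$. Apply Lemma 5.4 with
$$
c_t=c^P_t\vee\max_{i\ge1,\ \tau_i<t}c^i_{t-\tau_i}.
$$
Then $Q_t=Q^P_t\prod_{i\ge1,\,\tau_i\le t}Z^i_{t-\tau_i}$. Conditionally on the Poisson system, $\ell(c^i,Z^i)$ has mean $\Gamma(\zeta_i)$. Moreover, $Q^P_{\tau_i}\le Q^P_{\tau_i-}s(\zeta_i)$. Lemma 5.1(b), compensation and (5.2) give
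$$
\begin{aligned}
\mathbb E\,\ell(c,Q)-\mathbb E\,\ell(c^P,Q^P)
&\le\mathbb E\sum_{i\ge1}B^P_{\tau_i}Q^P_{\tau_i-}\,s(\zeta_i)\Gamma(\zeta_i)\\
&=(\ell'-\delta)\,\mathbb E\int_0^\infty B^P_tQ^P_t\,\mu(P^P_t)\,dt\\
&\le\frac{\ell'-\delta}{\delta}\,\mathbb E\,\ell(c^P,Q^P).
\end{aligned}
$$
This is (5.4) with $\kappa=\ell'/\delta$. Taking the infimum over $c^*$ yields $L_H\le(\ell_*/\delta)L_P$.

**2.** *Explicit estimates.* Clearly $\ell_*\le1$. Let $\lambda^*$ be the intensity of $N^*$. The rule $c=\psi$ has expected loss $\delta(1+x)$, where
$$
x=\mathbb E\int_0^\infty e^{-\psi t}Q^*_t\lambda^*_t\,dt.
$$
In particular, $x<\infty$. Let $(t_j,\zeta'_j)$ list the points of the cluster, including its founder at time zero. Since $Q^*$ is nonincreasing,
$$
Q^*_t\lambda^*_t\le\sum_{t_j<t}Q^*_{t_j-}\,s(\zeta'_j)\,h(t-t_j,\zeta'_j).
$$
Integration and compensation give $x\le m_\omega(1+x)$. Hence $\ell_*/\delta\le1/(1-m_\omega)^+$.

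**3.** *The first cluster costs at least $\ell_*$.* Take the technology (2.5), $D=0$ and a constant hazard $\mu>0$. In any Hawkes system, let $(\tau,\zeta_*)$ be the first disaster. Let $M'$ and $c'$ be $M$ and $c$ viewed from time $\tau$, and build $Q^*$ from $(\zeta_*,M')$. By (H1), $Q_{\tau+t}\le Q^*_t$. Monotonicity of $\ell$ and (3.2) give
$$
\ell(c,Q)\ge\int_0^\tau I(c_t)B_t\,dt+B_\tau\,\ell(c',Q^*).\tag{5.5}
$$

Let $\tilde{\mathbb P}$ have density $B_\tau/\mathbb EB_\tau$. Since $B$ is predictable, $\zeta_*$ still has law $\nu$. Since the density is $\mathcal F_\tau$-measurable, $M'$ is still a Poisson measure for $(\mathcal F_{\tau+t})$. We claim that
$$
\tilde{\mathbb E}\,\ell(c',Q^*)\ge\ell_*.\tag{5.6}
$$

To prove this, we remove the extra information that $c'$ may use. With $z_t=c'_t\exp(-\int_0^tc'_u\,du)$, we have
$$
1-\ell(c',Q^*)=\int_0^\infty(\psi e^{-\psi t})^\varepsilon z_t^q\,Q^*_t\,dt,\qquad \int_0^tz_u\,du<1.
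$$
Let $\hat z$ be the $\tilde{\mathbb P}$-predictable projection of $z$ on the filtration $(\mathcal G_t)$ generated by $(\zeta_*,M')$. The increments of $M'$ after $t$ are independent of $\mathcal F_{\tau+t}$. Thus $\hat z_t=\tilde{\mathbb E}[z_t\mid\mathcal G_\infty]$ for almost every $t$, and $\int_0^t\hat z_u\,du<1$ for all $t$.

It follows that $\hat c_t=\hat z_t/(1-\int_0^t\hat z_u\,du)$ is admissible in (4.1) and satisfies $\hat c_t\exp(-\int_0^t\hat c_u\,du)=\hat z_t$. Conditional Jensen's inequality gives $\tilde{\mathbb E}\,\ell(c',Q^*)\ge\tilde{\mathbb E}\,\ell(\hat c,Q^*)$, which proves (5.6).

**4.** *Rare disasters.* Compensation gives $\mathbb EB_\tau=\mu\,\mathbb E\int_0^\tau B_t\,dt$. By (5.5) and (5.6),
$$
\mathbb E\,\ell(c,Q)\ge\mathbb E\int_0^\tau\big(I(c_t)+\mu\ell_*\big)B_t\,dt.
$$
On the other hand,
$$
\mathbb E\int_0^\tau(\varepsilon\psi+qc_t+\mu)B_t\,dt=\mathbb E[1-B_\tau]+\mathbb EB_\tau=1.
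$$
Consequently, as $\mu\downarrow0$,
$$
\frac{L_H}{V_0(k)}\ge\inf_{x\ge0}\frac{I(x)+\mu\ell_*}{\varepsilon\psi+qx+\mu}=(1+o(1))\,\frac{\mu\ell_*}{\psi}.
$$
The last equality holds because $I(x)/(1+x)$ is bounded away from zero outside every neighbourhood of $\psi$. The same bound with $h=0$ shows that $L_P>0$.

The Poisson policy $c=\psi$, $\theta=0$, $S=0$ gives $L_P\le V_0(k)\mu\delta/\psi$. Thus $\liminf_{\mu\downarrow0}L_H/L_P\ge\ell_*/\delta$. ∎

Since $m_\omega\le m_\psi$, this also proves the upper bound in part 2.

### 5.4 Pollution-dependent severity

When severity depends on pollution, attaching clusters meets an obstacle. The Poisson policy may raise pollution just after a disaster, when aftershocks are most likely. We remove this correlation by driving the actual disasters with noise that is independent of the simulated economy.

*Proof of the upper bounds in Theorem 4.3, part 3.* Assume $m<1$.

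**1.** *The general case.* Given a Poisson system, add an independent Poisson measure $M'$. Let $\bar N$ be its thinning with baseline $\mu(P^P)$, and denote the intensity by $\bar\lambda$. Define $K$ and $P$ by Lemma 5.3 with $c=c^P$. Let $N$ be the thinning of $M'$ with baseline $\mu(P)$. By (H1), $N\le\bar N$, so we obtain a Hawkes system.

We apply Lemma 5.1(a) and compensation, then (H1) conditionally on the Poisson system, and then Lemma 5.2 with $w=B^PQ^P$:
$$
\begin{aligned}
\mathbb E\,\ell(c,Q)-\mathbb E\,\ell(c^P,Q^P)
&\le\mathbb E\int_0^\infty B^P_tQ^P_t\,\delta(P^P_t)\,\bar\lambda_t\,dt\\
&=\mathbb E\int_0^\infty B^P_tQ^P_t\,\delta(P^P_t)\big(\mu(P^P)+R*\mu(P^P)\big)_t\,dt\\
&\le\frac1{1-m}\,\mathbb E\int_0^\infty B^P_tQ^P_t\,\delta(P^P_t)\,\mu(P^P_t)\,dt.
\end{aligned}
$$
By (5.2), we obtain (5.4) with $\kappa=1+1/(1-m)$.

The additive $1$ pays for the simulated economy, whose disasters are reproduced by scrapping. In the subclass without feedback, the next two steps avoid paying for disasters twice.

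**2.** *Averaging out the simulated disasters.* Suppose that $D=0$ and that $g,b^{\rm pol}$ do not depend on $k$. Take a Poisson system, drop its superscripts, and put
$$
H_t=e^{-q\int_0^t(A-g(P_u,\theta_u))du},\qquad \Pi_t=\prod_{N,\;u\le t}\omega(P_u,\zeta)^q,\qquad \Lambda_t=\int_0^t\mu(P_u)\delta(P_u)\,du.
$$
Then $Q\le H\Pi$. The process $e^\Lambda\Pi$ is a positive local martingale of finite variation. It is bounded up to $T_n=n\wedge\inf\{t:\Lambda_t\ge n\}$, and $T_n\uparrow\infty$.

Let $\mathbb P_n$ have density $e^{\Lambda_{T_n}}\Pi_{T_n}$. By Girsanov's theorem, $W$ remains a Brownian motion under $\mathbb P_n$. Moreover,
$$
1-\mathbb E_n\,\ell(c,He^{-\Lambda})\ge\mathbb E\int_0^{T_n}\psi^\varepsilon c_t^qB_tH_t\Pi_t\,dt.
$$
Monotone convergence gives
$$
\limsup_n\mathbb E_n\,\ell(c,He^{-\Lambda})\le\mathbb E\,\ell(c,Q).\tag{5.7}
$$

**3.** *Adding new disasters.* Under $\mathbb P_n$, keep $(c,\theta,P)$ and set $S=0$. Generate disasters by thinning a new independent measure $M'$ with baseline $\mu(P)$, and define capital by (2.1). This is a Hawkes system, since the coefficients do not depend on capital.

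Let $\Pi'$ be the product of $\omega^q$ over the disasters of height at most $\mu(P_t)$. Let $Z$ be the product over the other disasters, whose intensity is $Y_t=\lambda_t-\mu(P_t)$.

Condition on $(c,\theta,P)$. Then $\Pi'_t$ has mean $e^{-\Lambda_t}$ and decreases when atoms are added to $M'$, whereas $Y_t$ increases. The Harris inequality states that a decreasing and an increasing functional of a Poisson measure are nonpositively correlated [9, Theorem 20.4]. Applied to truncations of $Y_t$, it bounds the mean of $\Pi'_tY_t$ by $e^{-\Lambda_t}(R*\mu(P))_t$.

Since $\ell$ is affine in its second argument, Lemmas 5.1(a) and 5.2 bound the conditional mean of $\ell(c,H\Pi'Z)$ by
$$
\ell(c,He^{-\Lambda})+\frac m{1-m}\int_0^\infty B_tH_te^{-\Lambda_t}\,d\Lambda_t\le\frac{\ell(c,He^{-\Lambda})}{1-m}.
$$
The last inequality follows from (3.2). Taking expectations and using (5.7) proves $L_H\le L_P/(1-m)$. ∎

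### 5.5 Lower bounds from weak disasters

When disasters do little damage, every nearly optimal policy is close to the benchmark policy. This lets us bound the Hawkes loss from below over all controls.

Take the technology (2.5), $D=0$ and a bounded hazard $\mu$. Let $\bar K_t=ke^{(A-\psi)t}$, and let $\bar P$ solve (2.2) with capital $\bar K$ and $\theta=0$. Let $f(k,p)\in[0,1]$ be continuous and nondecreasing in each variable. Put
$$
\Phi_P=\mathbb E\int_0^\infty e^{-\psi t}f(\bar K_t,\bar P_t)\,\mu(\bar P_t)\,dt,
$$
$$
\Phi_H=\Phi_P+\mathbb E\int_0^\infty e^{-\psi t}f(\bar K_t,\bar P_t)\,\big(R*\mu(\bar P)\big)_t\,dt.
$$

**Proposition 5.5 (Weak disasters).** *Suppose that $y=0$ and $\Phi_P>0$. Let $L^n_H$ and $L^n_P$ be the losses for the survival map $\omega_n=(1-f/n)^{1/q}$, $n\ge2$. Then*
$$
nL^n_P\longrightarrow V_0(k)\,\Phi_P,\qquad \liminf_n\frac{L^n_H}{L^n_P}\ge\frac{\Phi_H}{\Phi_P}.
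$$

*Proof.* The Poisson policy $c=\psi$, $\theta=0$, $S=0$ has $K\le\bar K$ and $P\le\bar P$. Hence $nL^n_P\le V_0(k)\Phi_P$. It remains to prove
$$
\liminf_n nL^n_H\ge V_0(k)\,\Phi_H,\tag{5.8}
$$
since the case $h=0$ then gives the limit of $nL^n_P$. We may assume that the left side of (5.8) is finite. Choose Hawkes systems along a subsequence such that $nV_0(k)\,\mathbb E\,\ell(c,Q)$ converges to it. Then $\ell(c,Q)\to0$ in probability. Fix $T<\infty$.

**1.** *Convergence of the state.* Choose $C$ with $\psi^\varepsilon x^q\le C(1+I(x))$ for all $x\ge0$. The process $\xi=BQ$ satisfies
$$
-d\xi_t\le C\xi_t\,dt+(C+1)\big[I(c_t)\xi_t\,dt+B_t(-dQ_t)\big].
$$
By (3.2), it follows that $\xi_T\ge e^{-CT}-(C+1)\,\ell(c,Q)$. Equation (3.2) also gives
$$
\ell(c,Q)\ge\xi_T\Big(\int_0^TI(c_t)\,dt+1-Q_T\Big).
$$
Thus $\int_0^TI(c_t)\,dt\to0$ and $Q_T\to1$ in probability.

For every $r>0$, there is $C_r$ such that $|x-\psi|\le r+C_rI(x)$. Also, $Q_T\le\exp(-qA\int_0^T\theta_t\,dt)$. Therefore $\int_0^T(|c_t-\psi|+\theta_t)\,dt\to0$ in probability.

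Drive $\bar P$ by each system's own Brownian motion. The definition of $Q$ and variation of constants in (2.2) now show that
$$
\sup_{t\le T}\big(|K_t-\bar K_t|+|P_t-\bar P_t|+|\xi_t-e^{-\psi t}|\big)\longrightarrow0\quad\text{in probability.}
$$

**2.** *Convergence of the disasters.* Let $\bar N$ be the thinning of the system's own $M$ with baseline $\mu(\bar P)$, and denote its intensity by $\bar\lambda$. Up to the first disagreement between $N$ and $\bar N$, we have $|\lambda-\bar\lambda|=|\mu(P)-\mu(\bar P)|$. Hence
$$
\mathbb P\big(N\ne\bar N\text{ on }[0,T]\big)\le\mathbb E\int_0^T|\mu(P_t)-\mu(\bar P_t)|\,dt\longrightarrow0.
$$

**3.** *Passage to the limit.* The law of $(\bar P,\bar\lambda)$ does not depend on $n$. By the first two steps,
$$
\int_0^T\xi_tf(K_t,P_t)\lambda_t\,dt\longrightarrow\int_0^Te^{-\psi t}f(\bar K_t,\bar P_t)\bar\lambda_t\,dt\quad\text{in law.}
$$
By (5.2), the mean of the left side is at most $n\,\mathbb E\,\ell(c,Q)$. Apply Fatou's lemma, use (H1) conditionally on $W$, and let $T\to\infty$. This proves (5.8). ∎

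Three choices of $f$ and $\mu$ now give the three thresholds.

*Proof of the lower bounds in Theorem 4.3, parts 2–4.* Take $\sigma=0$.

**1.** *Constant severity.* For $\mu=f=1$, equation (3.3) gives $\Phi_H/\Phi_P=1/(1-m_\psi)^+$.

**2.** *Severity that appears late.* Choose $\phi>0$, or choose $\phi=\alpha=0<e_0$ for the subclass without feedback. In both cases $\bar P_t\to\infty$. Take $\mu=1$ and $f(p')=(p'-j)^+\wedge1$. Then $\Phi_P>0$, and $f(\bar P_t)$ vanishes up to a time $t_j$ that tends to infinity with $j$. Hence
$$
\frac{\Phi_H}{\Phi_P}\ge1+\int_0^{t_j}R(u)\,du\longrightarrow\frac1{(1-m)^+}.
$$

**3.** *Harmless disasters with harmful aftershocks.* Choose $\phi,\alpha>0$, put $t_*=\alpha^{-1}\log2$, and take
$$
f(k')=(k'-\bar K_{t_*})^+\wedge1,\qquad \mu(p')=(2p'/p-1)^+\wedge1.
$$
Since $\bar K_t$ and $\bar P_t$ tend to infinity, $\Phi_P>0$. Now let the initial pollution $p$ tend to infinity. Then $\mu(\bar P_t)\to(2e^{-\alpha t}-1)^+$, which is positive exactly for $t<t_*$. In contrast, $f(\bar K_t)$ is positive exactly for $t>t_*$.

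Dominated convergence gives $\Phi_P\to0$. Fatou's lemma gives
$$
\liminf_{p\to\infty}\Phi_H\ge\int_{t_*}^\infty\!\int_0^{t_*}e^{-\psi t}f(\bar K_t)\,R(t-u)\,(2e^{-\alpha u}-1)\,du\,dt.
$$
The right side is positive whenever $m>0$. Thus $\Phi_H/\Phi_P\to\infty$. ∎

The choice $\sigma=0$ is not essential. As functions of $\sigma$, $\Phi_P$ is continuous by dominated convergence, and $\Phi_H$ is lower semicontinuous by Fatou's lemma. The same lower bounds therefore hold if the classes are restricted to $\sigma>0$.

### 5.6 Poisson approximation in a fixed economy

Part 4 rules out a relative bound that is uniform over all economies. An absolute bound for a fixed economy follows by treating the first aftershock as a total loss.

*Proof of Theorem 4.3, part 5.* Fix a Poisson system with $J^P>-\infty$.

**1.** *The first aftershock.* Apply Lemma 5.4 with $c=c^P\vee\psi$. For $i\ge0$, let $Z^i$ be the product of the factors $\omega^q$ that cluster $i$ contributes through (5.3), with time measured from $\tau_i$. If $T_i$ is the first point of $N^i$, then $\ell(\psi,Z^i)\le e^{-\psi T_i}$.

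Given the Poisson system, the mean of $e^{-\psi T_i}$ is at most $\int e^{-\psi t}h(t,\zeta_i)\,dt$ for $i\ge1$. For $i=0$, it is at most $\int e^{-\psi t}y(t)\,dt$. Lemma 5.1(b), equation (5.1) and compensation give
$$
J^P-V_H\le V_0(k)\int_0^\infty e^{-\psi t}y(t)\,dt+m_\psi\,\mathbb E\int_0^\infty e^{-\rho t}V_0(K^P_t)\,\mu(P^P_t)\,dt.\tag{5.9}
$$

**2.** *The loss controls the remaining moment.* Consider separately the cases $p'\le p_1$, $k'\le k_1$, and $k'>k_1$ with $p'>p_1$. This gives
$$
V_0(k')\mu(p')\le\mu(p_1)V_0(k')+C_\mu V_0(k_1)\big(1+D(p')\big)+\delta_1^{-1}V_0(k')\,\delta(k',p')\,\mu(p').
$$
We also have $\int_0^\infty B^P_tQ^P_t\,dt\le1/(\varepsilon\psi)$. By (5.1) and (5.2), the expectation in (5.9) is therefore at most the expression defining $C_*$, with $V_0(k)-J^P$ in place of $L_P$. Letting $J^P\uparrow V_P$ completes the proof. ∎

For the scaling of [14], namely $h=\eta a(\zeta)e^{-bt}$ and $y(t)=y_\eta e^{-bt}$, part 5 reads
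$$
0\le V_P-V_H^\eta\le\frac{V_0(k)\,y_\eta+\eta\,C_*\int a\,d\nu}{b+\psi}\qquad\text{for every }\eta>0.
$$
The condition $\mu\le C_\mu(1+D)$ holds, for example, when $\mu$ has linear growth and $D$ is a positive multiple of $p^{1+\beta}$ with $\beta\ge0$.

**Remark 5.6 (Risk aversion above one).** The approximation can fail completely when $\varepsilon>1$, that is, when $q<0$. Take (2.5), $D=0$, and constants $\omega<1$ and $\mu>0$ with $\mu(\omega^q-1)<\psi$. The benchmark policy shows that $V_P>-\infty$.

Let $h=\eta a(\zeta)e^{-bt}$ with $a$ lognormal, and let $N_1$ be the number of disasters up to time $1$. Given a first disaster before time $1/2$ with mark $\zeta$, the count $N_1$ dominates a Poisson variable with mean $\eta a(\zeta)(1-e^{-b/2})/b$. Hence $\mathbb E\,\omega^{qN_1}=\infty$; compare [10, Example 3.2]. Every policy satisfies $\int_1^2c_tK_t\,dt\le ke^{2A}\omega^{N_1}$, so Jensen's inequality gives $\mathbb E\int_1^2(c_tK_t)^q\,dt=\infty$. Thus $V^\eta_H=-\infty$ for every $\eta>0$.
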